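# Noise-and-Return: The Limits of Initialization for Minority Generation on Weakly Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Boost-and-Skip (Um et al., 2025) generates minority samples by changing only where and when the reverse diffusion starts. We determine, up to a constant factor, how well any such method can do on log-concave data when the reverse SDE is run with the exact score. The benchmark is a round trip, which we call *Noise-and-Return*: add noise to a real minority sample, then denoise it. Its total variation distance from the real minority population equals the probability that the sample leaves the minority set. We prove that no initialization, even one designed with full knowledge of the data, has error below one eighth of this probability. This holds in every dimension, for every minority set and at every starting time. If the log-density has Hessian at most $LI$, the factor is $(1-L/s)/8$ whenever the starting signal-to-noise ratio $s$ exceeds $L$. The threshold is sharp: for each $s<L$, no positive factor works. The proof rests on a log-concavity property of the sampler's likelihood ratio.

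## 1. Introduction

Minority generation asks a pretrained diffusion model for samples from a rare part of the data distribution. Guided samplers do this by modifying the drift along the whole trajectory (Sehwag et al., 2022; Um et al., 2023). Boost-and-Skip (Um et al., 2025) leaves the drift alone and starts the stochastic sampler late, from noise with inflated variance. Its authors prove that this can enlarge the output covariance for Gaussian data. They also report that its samples match a reference set of real minority images about as well as guided samples do.

An inflated Gaussian is only one possible initialization. One could filter the noise, optimize it, or learn its law. One could also apply guidance up to the starting time and switch it off there. It is natural to ask how close the best of these choices can come to the real minority population.

In this work, we answer the question for log-concave data, and for weakly log-concave data above a sharp threshold. Throughout, the sampler is the continuous-time reverse SDE with the exact score, and error is measured in total variation. The optimum over all initial laws is governed by one number: the probability that a noised minority sample is denoised to a point outside the minority. This *escape probability* can be estimated with ordinary sampling runs and a membership test.

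The lower bound is the substantial half of this statement. An initialization may put its mass arbitrarily far from the training inputs, and so produce arbitrarily steep likelihood ratios. One might expect that this could undo the blur of the reverse process. We show that it gains at most a constant factor above the threshold, and can gain an unbounded factor below it.

We make the following contributions:

- For log-concave data, the optimal error lies between $1/8$ of the escape probability and the escape probability itself. The constant $1/8$ cannot be raised to $0.29$.
- For $L$-weakly log-concave data, a constant-factor bound holds at each signal-to-noise ratio $s>L$ and fails at each $s<L$. A componentwise lower bound holds for all mixtures of log-concave laws.
- For $s>L$ and a fixed minority of finite depth (defined in Section 3.2), driving the fraction of majority outputs to zero concentrates the output on a vanishing part of the minority.
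- For standard Gaussian data, $s\le1$, a very rare low-density minority and sufficiently large dimension, Boost-and-Skip attains the best possible overlap with the minority up to a constant factor.

## 2. Background

Let $p$ be the data distribution on $\mathbb R^d$. In the variance-preserving diffusion (Song et al., 2021), the state at time $T_{\rm skip}$ is $\alpha X+\sqrt{1-\alpha^2}\,G$. Here $X\sim p$ and $G\sim\mathcal N(0,I)$ are independent, and $\alpha=\alpha(T_{\rm skip})\in(0,1)$. We rescale this state and write

$$Y=\sqrt s\,X+G,\qquad s=\frac{\alpha^2}{1-\alpha^2}.$$

Thus $s$ is the signal-to-noise ratio (SNR) at the start, and skipping more steps increases it.

With the exact score, the reverse SDE started from $Y=y$ returns a sample from the posterior (Anderson, 1982; Montanari, 2023)

$$\pi_y(dx)=\frac{1}{M(y)}\,e^{\sqrt s\langle y,x\rangle-s|x|^2/2}\,p(dx),\tag{1}$$

where $M(y)$ is the normalizing constant. An *initialization* is any probability measure $q$ for $y$. Its output is $\hat p_q=\int\pi_y\,q(dy)$. Boost-and-Skip with boost $\gamma$ is the choice $q=\mathcal N(0,\gamma^2I/(1-\alpha^2))$.

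**Minority generation.** A minority is a Borel set $A$ with $\epsilon=p(A)\in(0,1)$. The main example is a low-density region. As in the evaluation of Um et al. (2025), the reference distribution is the real minority population $p_A=p(\cdot\mid A)$. We study

$$\operatorname{Err}_s(A)=\inf_q\operatorname{TV}(\hat p_q,p_A),$$

where TV is half the $L^1$ distance. The law $q$ may depend on $p$, $A$ and $s$.

**Log-concavity.** A measure is log-concave if it has a log-concave density on some affine subspace. For $L\ge0$, we call $p$ *$L$-weakly log-concave* if $e^{-L|x|^2/2}p(dx)$ is log-concave. This includes every density on $\mathbb R^d$ with an $L$-Lipschitz score, so multimodal laws are allowed. The case $L=0$ includes all Gaussians.

We use Prékopa's theorem (1973): if $F(x,r)$ is jointly log-concave, then $r\mapsto\int F(x,r)\,dx$ is log-concave.

## 3. Method

### 3.1 Towards the best initialization

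We begin with a constraint that every initialization obeys. It is the standard semiconvexity of Gaussian convolutions.

**Proposition 3.1.** *For any $p$ and $q$, the output has a density $h=d\hat p_q/dp$, with values in $(0,\infty]$, such that $\log h(x)+s|x|^2/2$ is convex.*

See Appendix B.1 for the proof. The ideal likelihood ratio is $\mathbf 1_A/\epsilon$, which jumps at the boundary of $A$ and is then flat. Proposition 3.1 lets $h$ rise as steeply as we like, but it limits how quickly $h$ can level off. A shallow rise leaks mass outside $A$, and a steep rise overshoots inside it. Our task is to quantify this trade-off for arbitrary sets, with no dependence on dimension.

### 3.2 Noise-and-Return: optimal up to a constant

Noise-and-Return is the initialization $q_A=\operatorname{Law}(Y\mid X\in A)$. It needs real minority samples, so we use it as a benchmark.

Given $Y$, draw $X'\sim\pi_Y$ independently of $X$, and put $a(y)=\pi_y(A)$. The escape probability is

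$$\operatorname{Esc}_s(A)=\mathbb P(X'\notin A\mid X\in A)=\frac1\epsilon\,\mathbb E\big[a(Y)(1-a(Y))\big].\tag{2}$$

**Theorem 3.2.** *Let $p$ be $L$-weakly log-concave and let $s>L$. For every minority $A$,*

$$\frac18\Big(1-\frac Ls\Big)\operatorname{Esc}_s(A)\;\le\;\operatorname{Err}_s(A)\;\le\;\operatorname{TV}(\hat p_{q_A},p_A)\;=\;\operatorname{Esc}_s(A).$$

See Appendix B.4 for the proof. For log-concave data the theorem applies at every starting time, with no assumption on smoothness, conditioning or the shape of $A$. When $L>0$, the proof also gives $\operatorname{Err}_s(A)\ge\operatorname{Esc}_{2L}(A)/16$ for all $s\le2L$.

The condition $s>L$ makes the posteriors strongly log-concave. Our next result shows that the theorem fails as soon as $s$ drops below $L$.

**Theorem 3.3.** *For every $0<s<L$ and every $\eta>0$, there are an $L$-weakly log-concave law $p$ on $\mathbb R$ and a set $A$ with $p(A)=1/2$ such that*

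$$\operatorname{Err}_s(A)<\eta\operatorname{Esc}_s(A).$$

See Appendix B.5 for the proof. The example has two modes separated by a deep valley. The initialization avoids the valley, then repairs the resulting distortion of the target mode with a Hermite polynomial. A repair of degree $n$ reduces the distortion by the factor $(s/L)^{n+1}$.

Multimodality does not remove the obstruction when the minority cuts through the modes.

**Corollary 3.4.** *Let $p$ be any mixture of log-concave laws $p_z$, and let $Z$ be the component label of $X$. Write $\operatorname{Esc}^z_s(A)$ for the escape probability of the data law $p_z$. For every $s>0$,*

$$\operatorname{Err}_s(A)\ge\tfrac18\,\mathbb E\big[\operatorname{Esc}^Z_s(A)\mid X\in A\big].$$

*If each $e^{|x|^2/(2\lambda)}p_z(dx)$ is log-concave, then also*

$$\operatorname{Err}_s(A)\ge\tfrac18\min\Big\{1,\frac1{s\lambda}\Big\}\,\mathbb E\big[1-p_Z(A)\mid X\in A\big].$$

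See Appendix B.6 for the proof. The number and separation of the components are unrestricted. For instance, take a Gaussian mixture with covariances at most $\lambda I$, and a minority holding at most 5% of each component. If $s\lambda\le1$, every initialization has error above $0.11$. The value $\alpha\approx0.01$ suggested by Um et al. (2025) corresponds to $s\approx10^{-4}$.

**Landing in the minority.** One might ask only that the outputs lie in $A$. This has a cost in diversity. Define

$$\operatorname{Depth}_s(A)=\frac1\epsilon\,\mathbb E\log\frac1{1-a(Y)}=\sum_{j\ge0}\frac{\mathbb E[a(Y)^j\mid X\in A]}{j+1}.$$

The $j$-th numerator is the probability that $j$ independent denoisings of one noised minority sample all return to $A$.

**Theorem 3.5.** *Let $p$ be $L$-weakly log-concave, let $s>L$, and let $0<\delta\le1/100$. If $\hat p_q(A)\ge1-\delta$, then there is a set $S$ with $\hat p_q(S)\ge1/2$ and*

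$$\frac{p(S)}{p(A)}\le\frac{40\operatorname{Depth}_s(A)}{(1-L/s)\log(1/\delta)}.$$

See Appendix B.7 for the proof. The bound is informative only for very small $\delta$, but its dependence on $\delta$ is optimal (Proposition 4.2).

### 3.3 Rationale behind the lower bound

We condition on an ordinary noisy observation $Y$, whatever initialization the sampler uses. The posterior then has curvature at least $s-L$, which is enough to absorb the nonconvexity of $\theta\log h$ for $\theta=1-L/s$. This motivates the following setting.

**Condition (C).** The function $\pi$ is a probability density on an affine space, $g$ takes values in $(0,\infty]$ and is finite $\pi$-almost everywhere, and $\theta\in(0,1]$. Both $\pi$ and $\pi g^{-\theta}$ are log-concave.

**Intermediate values cannot be skipped.** For $u>0$ define

$$N(u)=\pi(g\le u),\qquad \Psi(u)=\mathbb E_\pi\min\{1,(u/g)^\theta\},\qquad m(u)=\mathbb E_\pi\big[(u/g)\mathbf 1_{\{g>u\}}\big].$$

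The sublevel sets of $g$ need not be convex, so Prékopa's theorem does not apply to $N$. It does apply to the smoothed distribution function $\Psi$.

**Lemma 3.6.** *Under (C), the function $r\mapsto\log\Psi(e^r)$ is concave. For $0<u\le v\le w$,*

$$\Psi(u)\le(u/v)^{\theta m(w)}\,\Psi(v),\qquad N(u)\le(u/v)^{\theta m(w)}\,N(v).$$

See Appendix B.2 for the proof. If $g$ is often near $1$, the lemma forces its distribution function to grow at a definite rate across the lower levels. So $g$ cannot take only values near $0$ and near $1$.

**Distance from indicators.** The quantitative form of this observation is our main inequality.

**Lemma 3.7.** *Under (C), every Borel set $A$ satisfies*

$$\mathbb E_\pi|g-\mathbf 1_A|\ge\frac\theta4\,\pi(A)\big(1-\pi(A)\big).$$

See Appendix B.3 for the proof. Taking $g=\epsilon h$ and $\pi=\pi_Y$, then averaging over $Y$, gives the lower bound of Theorem 3.2.

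## 4. Examples

**Boost-and-Skip on Gaussian data.** We first return to the setting analyzed by Um et al. (2025). We call $1-\operatorname{TV}(\hat p_q,p_A)$ the *overlap*.

**Proposition 4.1.** *Let $p=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, let $p(A)=\epsilon$, and put $\ell=\log(1/\epsilon)$. There are universal constants $C,c,\epsilon_0>0$ such that the following hold.*

1. *If Boost-and-Skip has output covariance $\hat\Sigma\succeq\Sigma$, its error is at least $(1-\epsilon)/8$, whatever the starting time.*
2. *If $\ell\ge3$, every initialization has overlap at most $C\max\{1,s\|\Sigma\|_{\rm op}\}\,(\log\ell)/\sqrt\ell$.*
3. *Let $p=\mathcal N(0,I_d)$, and let $A$ be its low-density set $\{|x|>R\}$ of mass $\epsilon\le\epsilon_0$. For $d\ge d_0(\epsilon)$ and any starting time, some $\gamma>1$ gives Boost-and-Skip overlap at least $c\,(\log\ell)/\sqrt\ell$.*

See Appendix B.8 for the proof. Part 2 is a short consequence of a theorem of Eldan and Lee (2018) and Lehec (2016).

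For $s\le1$, parts 2 and 3 show that Boost-and-Skip is optimal in this example up to a constant factor in overlap. After a long skip it is far from optimal. Its error stays above $(1-\epsilon)/8$ for all $\gamma\ge1$, whereas $\operatorname{Esc}_s(A)\to0$ as $s\to\infty$.

**Sharpness of the bounds.** A one-dimensional example limits any improvement of Theorems 3.2 and 3.5.

**Proposition 4.2.** *Fix $s>0$, let $p$ be uniform on $[0,1]$, and let $A=[0,\epsilon]$. As $\epsilon\to0$, both $\operatorname{Esc}_s(A)$ and $\operatorname{Depth}_s(A)$ tend to $1$. Moreover:*

1. *$\limsup\operatorname{Err}_s(A)<0.29$.*
2. *For each fixed $\delta\in(0,1/100]$, some initialization has $\hat p_q(A)\ge1-\delta$, and every $S$ with $\hat p_q(S)\ge1/2$ has $p(S)/p(A)\ge(1-o(1))/(2\log(1/\delta))$.*

See Appendix B.9 for the proof.

## 5. Conclusion

For log-concave data and the exact reverse SDE, one round trip determines the error of the best initialization within a factor of eight. For $L$-weakly log-concave data, a constant-factor law holds above SNR $L$ and fails below it. Where the law holds, an error far below the escape probability requires a later start, a different drift, or selection among the outputs.

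Our results do not cover learned scores or discretization, and total variation is stricter than perceptual metrics such as FID. We have not settled the boundary case $s=L$ or the optimal dependence on $1-L/s$. The best constant for log-concave data lies in $[1/8,0.29)$, and its value remains open.

## Impact Statement

This work is theoretical. Under its assumptions, a sampler that almost always produces minority instances can still represent that minority poorly. Synthetic data used to rebalance a dataset should be checked for coverage as well as membership.

## A. Additional Discussions

### A.1 Related work

Besides Boost-and-Skip, several methods choose the initial noise to obtain rare or diverse outputs (Samuel et al., 2023; Harrington et al., 2026; Li et al., 2026). Chen et al. (2026) describe how an initialization tilts the mass assigned to clusters. Our question concerns the optimum over all initial laws, when they are followed by the stochastic sampler.

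The round trip itself is not new. It is the operation behind SDEdit (Meng et al., 2022) and the critical-window analysis of Li and Chen (2024). It is also one step of the proximal sampler (Lee et al., 2021; Chen et al., 2022), for which $\operatorname{Esc}_s(A)$ is the conductance of $A$. The upper bound in Theorem 3.2 is elementary. To our knowledge, the matching lower bound and its threshold are new.

The closest mathematical work is the Gaussian case of Talagrand's convolution conjecture (Eldan and Lee, 2018; Lehec, 2016), which Gozlan et al. (2019) extend to some non-Gaussian measures on the line. These papers bound the upper tail of a function with semiconvex logarithm. In our problem, such a bound sees $A$ only through its mass and is useful only for very rare sets. Theorem 3.2 determines the order of the error for each individual set, including when that error is small.

Low noise sensitivity is known to give good $L^1$ approximation by polynomials (Klivans et al., 2008), including nonnegative ones (Lee et al., 2026). Our inequality runs in the converse direction, for functions with semiconvex logarithm.

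The proof borrows three ideas. Conditioning on a Gaussian observation to gain curvature is stochastic localization (Eldan, 2013). Spending that curvature inside a Prékopa-type inequality goes back to Maurey (1991) and Bobkov and Ledoux (2000). Concavity properties of the distribution function of a convex function were used for small deviations by Paouris and Valettas (2018).

### A.2 The role of stochasticity

Um et al. (2025) attribute the quality of their samples to the contraction of the reverse SDE, which the probability flow ODE lacks. The same randomness causes our lower bound. For nondegenerate Gaussian data, the ODE maps the initial state to the output by an affine bijection. Pulling $p_A$ back through this map gives an initialization with zero error at every starting time. So Theorem 3.2 has no analogue for the deterministic sampler.

## B. Proofs

### B.1 Proof of Proposition 3.1

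By (1) and Tonelli's theorem, $\hat p_q=hp$ with

$$h(x)\,e^{s|x|^2/2}=\int e^{\sqrt s\langle y,x\rangle}\,\frac{q(dy)}{M(y)}.$$

The right side is positive, and it is log-convex by Hölder's inequality. ∎

We record two formulas for later use. If $q$ has density proportional to $f\ge0$ with respect to the law of $Y$, then

$$h(x)=\frac{\mathbb E f(\sqrt s\,x+G)}{\mathbb Ef(Y)}.\tag{3}$$

For any $q$, writing $g=\epsilon h$,

$$\operatorname{TV}(\hat p_q,p_A)=\frac1{2\epsilon}\,\mathbb E_p|g-\mathbf 1_A|.\tag{4}$$

### B.2 Proof of Lemma 3.6

We have

$$\Psi(e^r)=\int\min\big\{\pi(x),\;e^{\theta r}\pi(x)g(x)^{-\theta}\big\}\,dx.$$

By (C), both terms in the minimum are jointly log-concave in $(x,r)$, and hence so is their minimum. Prékopa's theorem shows that $\log\Psi(e^r)$ is concave. It is finite because $g<\infty$ almost everywhere.

Let $\kappa(u)$ be its right derivative at $r=\log u$. Then $\kappa$ is nonincreasing. Dominated convergence gives

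$$\kappa(u)=\frac{\theta\,\mathbb E_\pi[(u/g)^\theta\mathbf 1_{\{g>u\}}]}{\Psi(u)}=\theta\Big(1-\frac{N(u)}{\Psi(u)}\Big).\tag{5}$$

Since $\Psi\le1$ and $\theta\le1$, the first expression shows that $\kappa(w)\ge\theta m(w)$. Thus for $u\le v\le w$,

$$\log\Psi(v)-\log\Psi(u)\ge\kappa(w)\log(v/u)\ge\theta m(w)\log(v/u).$$

This is the first inequality of the lemma. By the second expression in (5), $N/\Psi$ is nondecreasing. Therefore $N(u)\le N(v)\Psi(u)/\Psi(v)$, which gives the second inequality. ∎

### B.3 Proof of Lemma 3.7

Put $a=\pi(A)$, $b=1-a$ and $w=3/4$. We may assume $ab>0$. Split the error at level $w$, so that $\mathbb E_\pi|g-\mathbf 1_A|=\delta_1+\delta_2$ with

$$\delta_1=\mathbb E_\pi\big|g\wedge w-\mathbf 1_A\wedge w\big|,\qquad \delta_2=\mathbb E_\pi\big|g\vee w-\mathbf 1_A\vee w\big|.$$

If $\delta_2\ge a/4$ we are done, so assume $\delta_2<a/4$.

**Mass near level one.** We have the pointwise inequality

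$$(w/g)\mathbf 1_{\{g>w\}}\ge w\big(1-4|g\vee w-1|\big).$$

Indeed, both sides vanish for $g\le w$. For $w<g\le1$ the left side is at least $w$. For $g>1$ we use $1/g\ge1-(g-1)$.

Integrating over $A$ gives $m(w)\ge w(a-4\delta_2)$. Set

$$k=\theta w(a-4\delta_2)\in(0,3/4].$$

By Lemma 3.6, the function $N(u)u^{-k}$ is nondecreasing on $(0,w]$.

**Error at lower levels.** Since $N(0+)=0<b$, the number $u_0=\sup\{u\in(0,w]:N(u)<b\}$ lies in $(0,w]$. The monotonicity of $N(u)u^{-k}$ gives

$$N(u)\le b(u/u_0)^k\quad(u<u_0),\qquad N(u)\ge b(u/u_0)^k\quad(u_0<u\le w).$$

Put $x=u_0/w$. By the layer-cake formula,

$$\begin{aligned}\delta_1&=\int_0^w\pi\big(\{g>u\}\,\triangle\,A\big)\,du\;\ge\;\int_0^w|N(u)-b|\,du\\&\ge bw\int_0^1\big|(t/x)^k-1\big|\,dt\;=\;bw\Big(\frac{x^{-k}+2kx}{1+k}-1\Big).\end{aligned}$$

The weighted AM–GM inequality gives $(x^{-k}+2kx)/(1+k)\ge2^{k/(1+k)}$.

The function $k\mapsto2^{k/(1+k)}-1$ is concave on $[0,\infty)$ and vanishes at $0$. At $k=3/4$ it exceeds $1/3$, because $8>(4/3)^7$. It is therefore at least $4k/9$ on $[0,3/4]$. Hence

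$$\delta_1\ge\frac49\,bwk=\frac\theta4\,b\,(a-4\delta_2)\ge\frac\theta4\,ab-\delta_2.\qquad∎$$

### B.4 Proof of Theorem 3.2

**Lower bound.** Fix $q$, and put $g=\epsilon h$ and $\theta=1-L/s$. We identify $p$ with its density on its affine hull. For each $y$,

$$\pi_y(x)\propto\big[p(x)e^{-L|x|^2/2}\big]\,e^{\sqrt s\langle y,x\rangle}\,e^{-\theta s|x|^2/2},$$

$$\pi_y(x)g(x)^{-\theta}\propto\big[p(x)e^{-L|x|^2/2}\big]\,e^{\sqrt s\langle y,x\rangle}\,\big[h(x)e^{s|x|^2/2}\big]^{-\theta}.$$

Every factor is log-concave, by the assumption on $p$ and Proposition 3.1. Also $g$ is finite almost everywhere, since $\mathbb E_ph=1$. So (C) holds.

Averaging $\pi_Y$ over the law of $Y=\sqrt sX+G$ returns $p$. By (4), Lemma 3.7 and (2),

$$\operatorname{TV}(\hat p_q,p_A)=\frac1{2\epsilon}\,\mathbb E\,\mathbb E_{\pi_Y}|g-\mathbf 1_A|\ge\frac\theta{8\epsilon}\,\mathbb E\big[a(Y)(1-a(Y))\big]=\frac\theta8\operatorname{Esc}_s(A).$$

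The argument uses only the convexity of $\log h+s|x|^2/2$, which persists if $s$ is increased. When $s\le2L$, running it at SNR $2L$ proves the remark after the theorem.

**Upper bound.** The law $q_A$ has density $a(y)/\epsilon$ with respect to the law of $Y$. By (3), its likelihood ratio is at most $1/\epsilon$ everywhere. So $\hat p_{q_A}\le p_A$ on $A$, while $p_A$ vanishes off $A$. It follows that

$$\operatorname{TV}(\hat p_{q_A},p_A)=\hat p_{q_A}(A^c)=\operatorname{Esc}_s(A).\qquad∎$$

### B.5 Proof of Theorem 3.3

Rescaling $x$ by $\sqrt s$, we may assume $s=1<L$. For large $D$, take

$$p(x)\propto e^{Lx^2/2}\,\mathbf 1_{[-D,D]}(x),\qquad A=[0,D].$$

This law is $L$-weakly log-concave. Let $\bar\Phi$ be the standard normal tail function, and put $\zeta=\bar\Phi(D)$.

**Escape probability.** By symmetry, $a(y)\ge1/2$ exactly when $y\ge0$. Hence

$$\operatorname{Esc}_1(A)\ge\mathbb E\min\{a(Y),1-a(Y)\}=\mathbb P(XY<0)=\mathbb E\,\bar\Phi(|X|)\ge\zeta.\tag{6}$$

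**The limit near the endpoints.** Let $W=D(D-|X|)$. Its density on $[0,D^2]$ is proportional to $e^{-L\omega}$, where $\omega=w-w^2/(2D^2)\in[w/2,w]$. As $D\to\infty$, this density converges pointwise to $Le^{-Lw}$.

For fixed $\tau\in\mathbb R$ and $x=D-w/D$, Mills' ratio gives

$$\frac{\bar\Phi(x+\tau/D)}\zeta\to e^{w-\tau},\qquad \frac{\bar\Phi(x+\tau/D)}\zeta\le C_\tau\frac{D}{1+x}\,e^{\omega}\le2C_\tau(1+w)\,e^{\omega}.\tag{7}$$

For the last step, treat $x\ge D/2$ and $x<D/2$ separately. In the second case $1+w\ge1+D^2/2\ge D$.

After multiplication by the density of $W$, the bound in (7) is $O\big((1+w)e^{-(L-1)w/2}\big)$. Since $L>1$, dominated convergence applies to the expectations below.

**The initialization.** Fix an even integer $n\ge2$, and define $t>0$ by $e^{2t}=L^{n+1}$. Let $H_j$ be the monic Hermite polynomials, which satisfy $\mathbb EH_j(v+G)=v^j$. Set

$$P(w)=e^t\sum_{j=0}^n\frac{w^j}{j!},\qquad Q(y)=e^t\sum_{j=0}^n\frac{D^jH_j(D-y)}{j!}.$$

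Then $\mathbb EQ(x+G)=P(D(D-x))$.

As a polynomial in $D-y$, the function $D^{-n}Q$ has even degree, a fixed positive leading coefficient, and coefficients bounded uniformly in $D\ge1$. Therefore $Q\ge-O(D^n)$ everywhere, and $\mathbb EQ(Y)^2=O(D^{4n})$. Since $\zeta D^n\to0$, the function

$$f(y)=\big(1+\zeta Q(y)\big)\mathbf 1_{\{y>t/D\}}$$

is nonnegative for large $D$.

Let $q$ have density proportional to $f$ with respect to the law of $Y$, and put $F(x)=\mathbb Ef(x+G)$. By (3), $h=F/\mathbb E_pF$. The triangle inequality and $p(A)=1/2$ give

$$\operatorname{TV}(\hat p_q,p_A)\le\tfrac12\big|1-2\,\mathbb E_pF\big|+\mathbb E_p|F-\mathbf 1_A|\le2\,\mathbb E_p|F-\mathbf 1_A|.\tag{8}$$

**Its error.** For $x\ge0$,

$$F(x)-1=\zeta P(D(D-x))-\bar\Phi(x-t/D)-\zeta\,\mathbb E\big[Q(x+G)\mathbf 1_{\{x+G\le t/D\}}\big].$$

For $x<0$,

$$F(x)=\bar\Phi(|x|+t/D)+\zeta\,\mathbb E\big[Q(x+G)\mathbf 1_{\{x+G>t/D\}}\big].$$

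Let $B$ be the event that $\mathbf 1_{\{Y>t/D\}}\ne\mathbf 1_A(X)$. By (7), $\mathbb P(B)=O(\zeta)$. By Cauchy–Schwarz, the two terms involving $Q$ contribute at most

$$\zeta\,\mathbb E\big[|Q(Y)|\mathbf 1_B\big]=O(D^{2n}\zeta^{3/2})=o(\zeta)$$

to $\mathbb E_p|F-\mathbf 1_A|$.

Let $W_\infty$ be exponential with rate $L$, so that $\mathbb EW_\infty^j/j!=L^{-j}$. Combining (6)–(8),

$$\begin{aligned}\limsup_{D\to\infty}\frac{\operatorname{Err}_1(A)}{\operatorname{Esc}_1(A)}&\le\mathbb E\big|e^{W_\infty+t}-P(W_\infty)\big|+\mathbb Ee^{W_\infty-t}\\&=\frac L{L-1}\big(e^tL^{-(n+1)}+e^{-t}\big)=\frac{2L}{L-1}\,L^{-(n+1)/2}.\end{aligned}$$

Choose $n$ so that this is below $\eta$, and then take $D$ large. ∎

### B.6 Proof of Corollary 3.4

Fix $q$, and let $h$ be its likelihood ratio with respect to the full mixture $p$. Proposition 3.1 applies to $h$, and $h$ is finite $p_z$-almost everywhere for almost every $z$.

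Given $(Y,Z)$, the law of $X$ is the posterior (1) formed from $p_Z$. As in Appendix B.4, it satisfies (C) with $g=\epsilon h$ and $\theta=1$. Apply Lemma 3.7, and average first over $Y$ and then over $Z$. This gives

$$\mathbb E_p|g-\mathbf 1_A|\ge\tfrac14\,\mathbb E\big[p_Z(A)\operatorname{Esc}_s^Z(A)\big],$$

where components with $p_z(A)\in\{0,1\}$ contribute zero. Conditioning on $X\in A$ reweights the label by $p_Z(A)/\epsilon$, so (4) gives the first bound.

For the second bound, take $\theta=\min\{1,1/(s\lambda)\}$. Then

$$p_zh^{-\theta}=\big[p_z\,e^{\theta s|x|^2/2}\big]\big[h\,e^{s|x|^2/2}\big]^{-\theta}$$

is log-concave. Apply Lemma 3.7 with $\pi=p_z$, average over $Z$, and use (4). ∎

### B.7 Proof of Theorem 3.5

Write $\mathcal D=\operatorname{Depth}_s(A)$, which we may assume finite. Put $g=\epsilon h$ and $\theta=1-L/s$. By Appendix B.4, each $\pi_y$ satisfies (C). Let $\Psi_y$ and $m_y$ be the associated functions, and set

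$$b(y)=1-a(y)>0,\qquad \xi(y)=\mathbb E_{\pi_y}[g\mathbf 1_{A^c}].$$

Then $\mathbb Ea(Y)=\epsilon$ and $\mathbb E\xi(Y)=\epsilon\,\hat p_q(A^c)\le\epsilon\delta$.

By Cauchy–Schwarz,

$$\Psi_y(\delta)\ge\mathbb E_{\pi_y}\frac{\mathbf 1_{A^c}}{1+g/\delta}\ge\frac{b^2}{b+\xi/\delta}.$$

Since $\log(b+\xi/\delta)\le\xi/\delta-a$, it follows that $\mathbb E\log(1/\Psi_Y(\delta))\le2\epsilon\mathcal D$.

For $v\ge\sqrt\delta$, Lemma 3.6 gives $\theta m_y(v)\log(v/\delta)\le\log(1/\Psi_y(\delta))$. Averaging over $Y$,

$$\mathbb E_p\big[(v/g)\mathbf 1_{\{g>v\}}\big]\le\frac{4\epsilon\mathcal D}{\theta\log(1/\delta)}.\tag{9}$$

Let $V=\theta\log(1/\delta)/(40\mathcal D)$. If $g>2\sqrt\delta$, then $\int_{\sqrt\delta}^g(v/g)\,dv\ge3g/8$. Integrating (9) over $v\in[\sqrt\delta,V]$ therefore gives

$$\hat p_q\big(2\sqrt\delta<g\le V\big)=\frac1\epsilon\,\mathbb E_p\big[g\mathbf 1_{\{2\sqrt\delta<g\le V\}}\big]\le\frac83\cdot\frac{4\mathcal DV}{\theta\log(1/\delta)}=\frac4{15}.$$

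This also holds when $V\le2\sqrt\delta$, because the event is then empty. Splitting into $A^c$ and $A$ gives

$$\hat p_q\big(g\le2\sqrt\delta\big)\le\delta+2\sqrt\delta\le0.21.$$

Thus $S=\{g>V\}$ has $\hat p_q(S)>1/2$. Markov's inequality gives $p(S)\le\epsilon/V$. ∎

### B.8 Proof of Proposition 4.1

**Part 1.** The output is Gaussian (Um et al., 2025, Proposition 3.2). So $\log h$ is quadratic, with Hessian $\Sigma^{-1}-\hat\Sigma^{-1}\succeq0$. Condition (C) holds with $\pi=p$, $g=\epsilon h$ and $\theta=1$. Lemma 3.7 and (4) give the bound.

**Part 2.** We use the following theorem of Lehec (2016), which sharpens that of Eldan and Lee. If $h>0$ is smooth, $\mathbb Eh(G)=1$ and $\nabla^2\log h\succeq-\beta I$, then for a universal constant $C_0$,

$$\mathbb P(h(G)>u)\le\frac{C_0\max\{1,\beta\}}{u\sqrt{\log u}}\qquad(u>1).$$

Our $h$ is smooth and positive, because $\hat p_q$ is a Gaussian convolution. After whitening $p$, Proposition 3.1 gives the Hessian bound with $\beta=s\|\Sigma\|_{\rm op}$.

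Put $u_0=1/(\epsilon\sqrt\ell)$, so that $\log u_0\ge\ell/2$. The overlap equals

$$\int_0^{1/\epsilon}p\big(A\cap\{h>u\}\big)\,du\le\epsilon u_0+\frac{C_0\max\{1,\beta\}}{\sqrt{\ell/2}}\log\frac1{\epsilon u_0}.$$

Since $\epsilon u_0=1/\sqrt\ell$, this is the claimed bound.

**Part 3.** Here Boost-and-Skip outputs $\mathcal N(0,vI)$ with $v=1+\alpha^2(\gamma^2-1)$. Define $z$ by $\bar\Phi(z)=\epsilon$, and choose $\gamma$ so that $v=1+z\sqrt{2/d}$.

Under $p$, the variable $U_d=(|X|^2-d)/\sqrt{2d}$ converges in law to $U\sim\mathcal N(0,1)$. We have $A=\{U_d>z_d\}$ with $z_d\to z$, and

$$\log h(X)=-\frac d2\log v+\frac{|X|^2}2\Big(1-\frac1v\Big)=zU_d-\frac{z^2}2+o_{\mathbb P}(1).$$

The overlap $\mathbb E_p[\min\{h,1/\epsilon\}\mathbf 1_A]$ therefore converges to

$$\mathbb E\big[\min\{e^{zU-z^2/2},1/\epsilon\}\,\mathbf 1_{\{U>z\}}\big].$$

Mills' inequality gives $1/\epsilon\ge ze^{z^2/2}$. So the first term attains the minimum when $z<U<z+(\log z)/z$. For $z>1$, the limit is thus at least

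$$\mathbb P\big(0<U<(\log z)/z\big)\ge\frac{\log z}{3z}.$$

Finally, $z\sim\sqrt{2\ell}$ as $\epsilon\to0$. ∎

Section 4 also used that $\operatorname{Esc}_s(A)\to0$ as $s\to\infty$. By (2), $\epsilon\operatorname{Esc}_s(A)$ is the least mean squared error for predicting $\mathbf 1_A(X)$ from $Y$. For any bounded continuous $\phi$, the predictor $\phi(Y/\sqrt s)$ has limiting error $\mathbb E_p|\mathbf 1_A-\phi|^2$, and this can be made arbitrarily small.

### B.9 Proof of Proposition 4.2

The density of $\pi_y$ varies on $[0,1]$ by a factor of at most $K(y)=e^{\sqrt s|y|+s/2}$. Hence $a/(1-a)\le K\epsilon/(1-\epsilon)$, and

$$\rho:=\mathbb E\Big[\frac{a(Y)}{1-a(Y)}\,\Big|\,X\in A\Big]=O(\epsilon).$$

We have $1-\operatorname{Esc}_s(A)\le\rho$. The inequalities $a\le-\log(1-a)\le a/(1-a)$ give $1\le\operatorname{Depth}_s(A)\le1+\rho$. So both quantities tend to $1$.

Fix $\lambda>1$, and start from the point $y=-\lambda/(\epsilon\sqrt s)$. The output divided by $\epsilon$ has density proportional to $e^{-\lambda u-s\epsilon^2u^2/2}$ on $[0,1/\epsilon]$. This density converges in $L^1$ to $\lambda e^{-\lambda u}$, and its supremum converges to $\lambda$. The rescaled target is uniform on $[0,1]$.

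For part 1, take $\lambda=2$. The error converges to

$$\int_0^1(2e^{-2u}-1)_+\,du+e^{-2}=\frac{1-\log2}2+e^{-2}<0.29.$$

For part 2, take $\lambda=\log(1/\delta)$. The rescaled output is an exponential law reweighted by a nonincreasing function, so $\hat p_q(A^c)\le e^{-\lambda}=\delta$. Also $\sup_{[0,1]}h=(1+o(1))\lambda/\epsilon$. Hence $\hat p_q(S)\ge1/2$ forces $p(S)\ge(1-o(1))\,\epsilon/(2\lambda)$. ∎
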